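# The Price of Staging in Safe Bayesian Optimization with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe optimization draws on two kinds of measurement, safety and utility. StageOpt explores with the first kind before it optimizes with the second, while other methods alternate freely. We ask what this separation costs in comparison with the best algorithm of any kind. Two stages can cost exponentially more, even when the safety function ranges over the unit ball of a reproducing kernel Hilbert space. A third stage removes the exponential gap on every problem. We give a black-box reduction, ReStage, that turns any safe optimization algorithm into one that measures safety, then utility in a single batch, then safety again. Up to logarithms, the number of safety measurements grows by the information gain of the *utility* kernel, so a total cost of $N$ becomes at most $N^2$. We prove that this quadratic loss is unavoidable, and that $2r+1$ stages can still require $N^{1+1/r}$ measurements. The reduction also applies to preference feedback.

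## 1. Introduction

A safe optimizer searches for a decision of high utility without ever trying an unsafe one. It starts from a few decisions known to be safe, and learns both the utility and the constraints from noisy trials.

The two are often measured by different procedures. In the spinal cord stimulation setting of Sui et al. (2018), for instance, comfort is assessed by asking the patient and efficacy by a gripping task. Their algorithm, StageOpt, therefore expands a safe region first and optimizes inside it afterwards. Such a protocol is easy to run, but it must finish investigating safety before it knows which decisions matter. This raises a question about the protocol itself: *how many more measurements does it take to keep safety and utility in separate stages?*

**Our contributions.** Suppose that an algorithm which alternates freely solves a problem with $N$ measurements. We obtain the following picture, with logarithmic factors omitted.

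| Order of measurements | Always sufficient | Sometimes necessary |
|---|---|---|
| safety, utility | no polynomial in $N$ | $\exp(N^{1/2-o(1)})$ |
| safety, utility, safety | $N^2$ | $N^2$ |
| $2r+1$ stages | $N^2$ | $N^{1+1/r}$ |

The upper bound holds for every utility kernel and every class of constraints. It loses a constant factor in accuracy, and takes the form above when the given algorithm returns a point of the reachable region. Theorem 1 also treats arbitrary safe outputs.

The actual overhead is the information gain of the utility kernel. For linear and squared exponential kernels in fixed dimension, three stages therefore lose only logarithmic factors, however complicated the constraints are.

Conceptually, ReStage runs the given algorithm while telling it that the utility is zero. To rule out a better decision, the algorithm must find safe points at which any relevant utility would have been noticed. We measure the real utility at those points, and then run the algorithm again on the estimate.

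## 2. Related Work

SafeOpt (Sui et al., 2015) introduced the reachable region as a benchmark, and Berkenkamp et al. (2016) extended it to several constraints. StageOpt separated expansion from optimization. Turchetta et al. (2019) observed that expanding the whole region can be wasteful. Their interleaved method, GoOSE, retains the earlier worst-case bounds and improves on them in experiments. Prajapat et al. (2024) removed the dependence of the exploration bound on the discretization, and Hübotter et al. (2024) analyzed exploration directed at a target set. These works study particular algorithms. We know of no earlier lower bound against all staged algorithms, and of no reduction from interleaved algorithms to staged ones.

Feeding zeros to an adaptive algorithm is a classical device. It shows that adaptivity gains at most a factor of two in error for deterministic, noiseless linear problems on convex symmetric classes (Bakhvalov, 1971; Gal & Micchelli, 1980). That conclusion fails for randomized algorithms; see Krieg et al. (2024). Our problem is noisy and nonlinear, and the admissible measurements must themselves be discovered. Exploration with zero reward also appears in reinforcement learning (Jin et al., 2020; Zhang et al., 2020). Wagenmaker et al. (2022) showed that reward-free exploration is no harder than reward-aware learning in linear MDPs.

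Maiti et al. (2026) found a polynomial advantage for adaptive sampling in unconstrained linear bandits. Our hardest instance likewise uses the fact that the size of a signal is easier to detect than its direction, here through compressive binary search (Davenport & Arias-Castro, 2012). We hide the direction by the familiar device of splitting a sign into shares. Our upper bound uses a small-ball argument in the style of Mendelson (2015) and a fixed-point reweighting in the style of Maronna (1976).

## 3. Problem Statement

Let $D$ be a finite decision set, $f$ an unknown utility, and $g=(g_1,\dots,g_n)$ unknown safety functions. A point $x$ is *safe* if $g_i(x)\ge h_i$ for all $i$. We are given a nonempty set $S_0$ of safe seeds, and fix $x_0\in S_0$.

**Regularity assumptions.** The utility kernel satisfies $k(x,x)\le1$. We identify its reproducing kernel Hilbert space (RKHS) with a Euclidean space of dimension at most $|D|$, so that $f(x)=\langle f,\varphi_x\rangle$ with $\|\varphi_x\|\le1$. After rescaling, $f$ lies in the unit ball $\mathcal F$. The safety functions lie in a known class $\mathcal G$, and $g_i$ is $L_i$-Lipschitz for a metric $d$.

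**Feedback models.** A *utility measurement* at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. A *safety measurement* returns an independent sample whose law depends only on $g$ and $x$. In our lower bounds there is one safety function, and both measurements have standard Gaussian noise. A trial that reads both quantities counts as two measurements. Preference feedback is treated in Appendix B.

The information gain is
$$\gamma_t=\max_{x_1,\dots,x_t}\tfrac12\log\det\Big(I+\sigma^{-2}\sum_{s\le t}\varphi_{x_s}\varphi_{x_s}^\top\Big)\le \frac{t}{2\sigma^2}.$$

**Safe optimization.** We use the reachability operator of StageOpt,
$$R_\epsilon(S)=S\cup\bigcap_i\{x:\ \exists x'\in S,\ g_i(x')-\epsilon-L_i\,d(x',x)\ge h_i\}.$$
Let $R$ be the limit of its iterates from $S_0$, and let $f^*=\max_R f$.

A randomized algorithm has *budget* $(N_g,N_f)$ if it takes at most $N_g$ safety and $N_f\ge1$ utility measurements before returning a point $\hat x$. It is *$(\zeta,\delta)$-correct at $g$* if, for every $f\in\mathcal F$, the following holds with probability at least $1-\delta$: all measured points and $\hat x$ are safe, and $f(\hat x)\ge f^*-\zeta$. It is *proper* if this event can also be taken to include $\hat x\in R$. Correctness on $\mathcal G$ means correctness at every $g\in\mathcal G$.

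**Stages.** An algorithm has *two stages* if all its safety measurements precede all its utility measurements. It has *$2r+1$ stages* if it measures in the order safety, utility, …, safety, with $r$ utility stages. Stages may be empty, may have random lengths, and may be fully adaptive.

StageOpt, as analyzed by its authors, has two stages. Its expansion does not use utility readings, and its optimization guarantee is for a fixed region.

## 4. Algorithm

**Overview.** ReStage takes as input an arbitrary algorithm $\mathcal A$ with budget $(N_g,N_f)$. By padding with requests at $x_0$, assume that $\mathcal A$ makes exactly $N_f$ utility requests.

To *run $\mathcal A$ on $u\in\mathcal F$*, start a fresh copy and pass its safety requests to the real system. Answer each utility request at $x$ with $u(x)$ plus simulated noise. Such a run takes only safety measurements, and behaves exactly as $\mathcal A$ would if the utility were $u$. A *blank run* is a run on $u=0$.

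We set
$$\Lambda=\log\frac{|D|}{\delta},\qquad \Gamma=1+(4+2\sigma^{-2})\gamma_{N_f},\qquad M=\lceil136\,\Gamma\Lambda\rceil,$$
$$T_1=\lceil2048(1+\sigma^{-2})N_f\Lambda\rceil,\qquad \rho=\frac{T_1}{32N_f}.$$

**Stage One: Blank runs.** We perform $M$ blank runs and record their $MN_f$ utility requests, with multiplicity.

**Stage Two: Utility estimation.** We draw $x_1,\dots,x_{T_1}$ independently and uniformly from the record, and obtain real utility readings $y_t$ there. Define
$$V=\sigma^{-2}\sum_t\varphi_{x_t}\varphi_{x_t}^\top,\qquad G=I+V/\rho,\qquad \hat f=(\rho I+V)^{-1}\sigma^{-2}\sum_ty_t\varphi_{x_t}.$$
Writing $\|z\|_{G^{-1}}^2=z^\top G^{-1}z$, we form the closed convex confidence set
$$\mathcal K=\Big\{u\in\mathcal F:\ |\langle u-\hat f,z\rangle|\le\tfrac54\|z\|_{G^{-1}}\text{ for all }z=\varphi_x-\varphi_{x'},\ x,x'\in D\Big\}.$$
If this set is empty, we replace it by $\{0\}$.

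**Stage Three: Safe selection.** We run $\mathcal A$ on a member of $\mathcal K$. One run suffices if $\mathcal A$ is proper. Otherwise it may return a point outside $R$ whose utility we have overestimated. In that case we use $J$ runs, moving the simulated utility against each answer by projected gradient descent (Zinkevich, 2003).

> **Algorithm 1: ReStage**
>
> 1. Perform $M$ blank runs of $\mathcal A$.
> 2. Measure the utility at $T_1$ random recorded points. Compute $\mathcal K$ and choose $u_1\in\mathcal K$.
> 3. For $j=1,\dots,J$, run $\mathcal A$ on $u_j$ to obtain $\hat x_j$. Let $u_{j+1}$ be the projection onto $\mathcal K$ of $u_j-J^{-1/2}(\varphi_{\hat x_j}-\varphi_{x_0})$.
> 4. Return a uniformly random $\hat x_j$.

**Comparison between StageOpt and ReStage.** The first stage of StageOpt certifies every point that might later be returned. The first stage of ReStage finds only enough safe points to *learn the utility* on $R$. The answer itself is checked last, when the utility is known.

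## 5. Theoretical Results

We present three main theorems. Theorem 1 bounds the cost of three stages. Theorem 2 shows that the third stage cannot be dropped. Theorem 3 shows that the overhead in Theorem 1 cannot be reduced.

**Theorem 1.** *Let $\mathcal A$ be $(\zeta,\delta)$-correct at $g$ with budget $(N_g,N_f)$, where $\delta\le1/200$. ReStage has three stages and takes at most $(M+J)N_g$ safety measurements and one batch of $T_1$ utility measurements. For every $f\in\mathcal F$, with probability at least $1-(M+J+3)\delta$, all measured points and all $\hat x_j$ are safe, and:*

- *if $\mathcal A$ is proper and $J=1$, then $\hat x_1\in R$ and $f(\hat x_1)\ge f^*-6\zeta$;*
- *for any $\mathcal A$, if $J=\lceil16/\zeta^2\rceil$, then $J^{-1}\sum_jf(\hat x_j)\ge f^*-7\zeta$.*

For fixed $\sigma$ and proper $\mathcal A$, the total cost is
$$O\big(((1+\gamma_{N_f})N_g+N_f)\Lambda\big)=O(N^2\Lambda),\qquad N=N_g+N_f.$$
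For linear and squared exponential kernels in fixed dimension, $\gamma_{N_f}$ is polylogarithmic (Srinivas et al., 2010). Since unsafe trials accumulate across runs, $\mathcal A$ should be run with a correspondingly small $\delta$.

All proofs are in Appendix A. The idea for Theorem 1 is that a utility which varies by more than $2\zeta$ on $R$ must be distinguishable from zero. So one blank run probably detects any *fixed* such utility. About $\Gamma\Lambda$ runs detect all of them simultaneously, and this is enough for estimation.

**Corollary 1.** *Suppose also that, with probability at least $1-\delta$, the posterior standard deviation of the utility after a blank run is at most $\zeta$ throughout $R$. Then Theorem 1 holds with $M=1$, if Stage Two repeats each recorded request $\rho=\lceil64\Lambda\rceil$ times.*

This hypothesis follows from a standard stopping rule. Suppose $\mathcal A$ uses intervals $\mu\pm(1+b)s$, where $s$ is the posterior standard deviation and $bs$ bounds the noise in the posterior mean $\mu$. Suppose it stops only when no upper bound on a superset of $R$ exceeds the lower bound at $\hat x$ by more than $\zeta$. In a blank run $|\mu|\le bs$, so the upper bound at $x$ is at least $s(x)$ and the lower bound at $\hat x$ is at most zero. Hence $s\le\zeta$ on $R$. For proper algorithms of this kind, three stages only double the safety budget.

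**Theorem 2.** *For every $m\ge45$ there is a problem with $\epsilon=1/8$, in which $\mathcal G$ is the entire unit ball of an RKHS, such that:*

- *for all $\zeta,\delta\in(0,1)$, some three-stage algorithm is $(\zeta,\delta)$-correct on $\mathcal G$ with $O(m^2\zeta^{-2}\log(m/\delta))$ measurements;*
- *every two-stage algorithm that is $(1/4,1/4)$-correct on $\mathcal G$ has $N_g\ge\lfloor e^{m/16}\rfloor$.*

**Theorem 3.** *For every $m=2^\ell$ with $\ell\ge15$ there is a problem with $|D|=m^{O(1)}$ such that:*

- *some proper algorithm is $(\ell^{-2},m^{-3})$-correct on $\mathcal G$ with $N=m\ell^{O(1)}$ measurements;*
- *for $1\le r\le\ell/15$, every algorithm with $2r+1$ stages that is $\big(\frac1{2\ell+2},\frac13\big)$-correct on $\mathcal G$ has*
$$N_g>2^{-20}m^{1+1/r}.$$

Both lower bounds allow any number of utility measurements.

**Discussion.** On the problem of Theorem 3, for large $m$, Theorem 1 gives a three-stage algorithm with $m^2\ell^{O(1)}$ measurements. The lower bound is $\Omega(m^2)$, even at a much weaker accuracy and confidence. The exponent two, and with it the factor $\gamma_{N_f}$, is therefore sharp up to logarithms. Polylogarithmic overhead on this problem requires $\Omega(\log N/\log\log N)$ stages.

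Theorem 1 applies to each $g$ separately, but compares budgets that are worst-case over $f$. It does not exclude savings from interleaving on a particular favorable utility.

## 6. Hard Instances

### 6.1. A Single Unsafe Decision

Let $Q=\lfloor e^{m/16}\rfloor$. Choose $v_1,\dots,v_Q\in\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$. Random vectors work with positive probability, since each pair fails with probability at most $e^{-m/8}$.

The domain consists of the following points, where $\theta\in\mathbb R^Q$ ranges over the unit ball.

| Point | Utility feature | Safety value |
|---|---|---|
| seed $b_i$, $i\le m$ | $e_i$ | $0$ |
| seed $p_j$, $j\le Q$ | $0$ | $\theta_j/2$ |
| decision $x_j$, $j\le Q$ | $v_j$ | $\theta_j$ |

Thus $\mathcal G$ is the unit ball of an RKHS. Set $d(p_j,x_j)=1/2$, and put all other distinct points at distance $2$. Every $g\in\mathcal G$ is 1-Lipschitz. With $h=-3/4$ and $\epsilon=1/8$,
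$$R=S_0\cup\{x_j:\theta_j\ge-1/4\}.$$

### 6.2. Hidden Chains

For Theorem 3, set $\epsilon=m^{-1/2}$, $\zeta=\ell^{-2}$ and $\alpha=\zeta/4$. A *block* is a dyadic interval of $\{0,\dots,m-1\}$. There are $\ell+1$ levels of blocks and fewer than $2m$ blocks in all. Let $H$ be an $m\times m$ Hadamard matrix.

**Utility features.** Take orthonormal vectors $e_i$ and $e_{u,c,q}$, for $0\le i,c<m$, blocks $u$, and $1\le q\le\ell$. Also define
$$e_{u,c,0}=0,\qquad e_{u,c,\ell+1}=m^{-1/2}\sum_{i\in u}H_{ci}e_i.$$
Given secret signs $s_{u,c,q}$, with $s_{u,c,0}=1$, the *chain* $(u,c)$ consists of the $\ell+1$ *links*
$$\psi_{u,c,q}=\alpha(e_{u,c,q+1}-s_{u,c,q}e_{u,c,q}),\qquad 0\le q\le\ell.$$
We call link $0$ the *anchor*. The links telescope:
$$\sum_{q=0}^{\ell}\Big(\prod_{q'>q}s_{u,c,q'}\Big)\psi_{u,c,q}=\alpha e_{u,c,\ell+1}.\tag{1}$$

**Locks.** A *lock* is a complete binary tree with one secret leaf. The first step towards that leaf is its *key*.

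- Each index $i$ has a lock of depth one, whose two leaves have feature $e_i$.
- Each block $u$ has $m(\ell+1)$ locks of depth $O(\ell)$. The steps after the first spell a label $(c,q,s)$, and the corresponding leaf has feature $\alpha(e_{u,c,q+1}-se_{u,c,q})$.

In each block, a secret bijection assigns the pairs $(c,q)$ to the locks. The secret leaf of a lock is given by its key followed by the label $(c,q,s_{u,c,q})$. All remaining points, including leaves with invalid labels, have feature zero.

**Safety function.** Subdivide every tree edge by a new point, called a *probe*. Join all roots to one another, and use the graph metric with unit edges. The roots are the seeds, and $h=0$. In each lock, let $g$ equal

- $3/2$ at the original tree vertices on the secret path;
- $1+2\epsilon$ at the probes on that path;
- $1-2\epsilon$ at the other probe directly below each non-leaf vertex of the path;
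- $-2\epsilon$ elsewhere.

The class $\mathcal G$ consists of these functions, over all keys, signs and bijections. Each is 1-Lipschitz. A path vertex reaches both of its probes under $R_\epsilon$, and a probe on the path reaches the next vertex. Hence $R$ is exactly the safe set. Finally, $|D|=O(m^3\ell^2)$.

## 7. Conclusion & Discussion

Finishing all safety work before looking at utility can be exponentially expensive. Allowing one return to safety reduces the worst-case price to a square, and to logarithmic factors for kernels with small information gain. No fixed number of stages removes the polynomial loss in general.

Our results concern the number of measurements, and we report no experiments. For $r\ge2$ we do not have an upper bound matching $N^{1+1/r}$. The class in Theorem 3 is a specially designed family of Lipschitz functions, so a smaller overhead remains possible when $\mathcal G$ is a full RKHS ball. We also do not know the exact overhead for Matérn utilities.

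## References

- Bakhvalov, N. S. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 1971.
- Berkenkamp, F., Krause, A., and Schoellig, A. Bayesian optimization with safety constraints. arXiv:1602.04450, 2016.
- Davenport, M. and Arias-Castro, E. Compressive binary search. *ISIT*, 2012.
- DeGroot, M. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 1959.
- Gal, S. and Micchelli, C. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*, 1980.
- Hübotter, J., Sukhija, B., Treven, L., As, Y., and Krause, A. Transductive active learning: theory and applications. *NeurIPS*, 2024.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- Krieg, D., Novak, E., and Ullrich, M. On the power of adaption and randomization. arXiv:2406.07108, 2024.
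- Maiti, A., Xu, Y., and Jamieson, K. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- Maronna, R. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
- Mendelson, S. Learning without concentration. *JACM*, 2015.
- Prajapat, M., Köhler, J., Turchetta, M., Krause, A., and Zeilinger, M. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- Sui, Y., Gotovos, A., Burdick, J., and Krause, A. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- Sui, Y., Zhuang, V., Burdick, J., and Yue, Y. Stagewise safe Bayesian optimization with Gaussian processes. *ICML*, 2018.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
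- Turchetta, M., Berkenkamp, F., and Krause, A. Safe exploration for interactive machine learning. *NeurIPS*, 2019.
- Wagenmaker, A., Chen, Y., Simchowitz, M., Du, S., and Jamieson, K. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
- Zhang, X., Ma, Y., and Singla, A. Task-agnostic exploration in reinforcement learning. *NeurIPS*, 2020.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Proofs

**Note.** In Lemmas 1–5 we fix $g$ and assume the hypotheses of Theorem 1. Write $\operatorname{osc}(u)=\max_Ru-\min_Ru$, and call $u\in\mathcal F$ *relevant* if $\operatorname{osc}(u)>2\zeta$.

The *design* of a run is $A=\sigma^{-2}\sum_t\varphi_{x_t}\varphi_{x_t}^\top$, summed over its utility requests. It lies in the convex hull $\mathcal C$ of zero and the matrices $N_f\sigma^{-2}\varphi_x\varphi_x^\top$, $x\in D$.

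**Lemma 1.** *Every $\Sigma\in\mathcal C$ satisfies $\operatorname{tr}\Sigma(I+\Sigma)^{-1}\le\Gamma$.*

*Proof.* Starting from $B_0=0$, let $B_t=B_{t-1}+\sigma^{-2}\varphi_x\varphi_x^\top$, where $x$ maximizes $\sigma^{-2}\varphi_x^\top(I+B_{t-1})^{-1}\varphi_x$. Call this maximum $v_t$. The $v_t$ are nonincreasing and at most $\sigma^{-2}$. With $B=B_{N_f}$,
$$\sum_{t\le N_f}\log(1+v_t)=\log\det(I+B)\le2\gamma_{N_f}.$$
Since $v\le(1+v)\log(1+v)$, it follows that
$$\operatorname{tr}(I+B)^{-1}\Sigma\le N_fv_{N_f}\le2(1+\sigma^{-2})\gamma_{N_f}.$$
By monotonicity and concavity of $\log\det$,
$$\operatorname{tr}\Sigma(I+\Sigma)^{-1}\le\log\det(I+B+\Sigma)\le\log\det(I+B)+\operatorname{tr}(I+B)^{-1}\Sigma\le\Gamma.\qquad\square$$

**Lemma 2.** *Let $Y_1,\dots,Y_K$ be i.i.d. positive semidefinite matrices of dimension at most $|D|$, with mean $\Sigma$. Suppose $Y_j\preceq b(\lambda I+\Sigma)$ for some $\lambda>0$. If $K\ge8(1+b)\Lambda$, then with probability at least $1-\delta$,*
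$$K^{-1}\sum_jY_j\succeq\tfrac12(\Sigma-\lambda I).$$

*Proof.* The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the following. For $K$ independent $p\times p$ matrices with mean $I$ and $0\preceq X_j\preceq aI$, the average has an eigenvalue at most $1/2$ with probability at most $pe^{-K/(8a)}$. Apply it with $a=1+b$ and
$$X_j=(\lambda I+\Sigma)^{-1/2}(\lambda I+Y_j)(\lambda I+\Sigma)^{-1/2}.\qquad\square$$

**Lemma 3.** *For each fixed relevant $u$, the design of a blank run satisfies $u^\top Au>1$ with probability at least $3/4$.*

*Proof.* Let $P_u$ be the law of the transcript of $\mathcal A$ under utility $u$, and let $E=\{u^\top Au\le1\}$. Define
$$B_\pm=\{\pm u(\hat x)<\max_R(\pm u)-\zeta\}.$$
Since $\operatorname{osc}(u)>2\zeta$, at least one of $B_+$ and $B_-$ always occurs. Correctness gives $P_u(B_+)\le\delta$ and $P_{-u}(B_-)\le\delta$.

Only the utility readings contribute to the likelihood ratio $Z=dP_0/dP_u$. The Gaussian density gives
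$$Z^2=e^{u^\top Au}\,\frac{dP_{-u}}{dP_u},$$
so $\mathbb E_u[Z^2\mathbf 1_E]\le e$. By Cauchy–Schwarz, $P_0(E\cap B_+)\le\sqrt{e\delta}$. The same argument with $-u$ bounds $P_0(E\cap B_-)$. Hence $P_0(E)\le2\sqrt{e\delta}\le1/4$. $\square$

**Lemma 4.** *With probability at least $1-2\delta$,*
$$\|\varphi_x-\varphi_{x'}\|_{G^{-1}}\le2\zeta\qquad\text{for all }x,x'\in R.\tag{2}$$

*Proof.* Let $A$ be the design of a blank run. For $\Sigma\in\mathcal C$, define
$$w_\Sigma(A)=\frac{4\Gamma}{\max\{4\Gamma,\ \operatorname{tr}A(I+\Sigma)^{-1}\}}.$$
The map $\Sigma\mapsto\mathbb E[w_\Sigma(A)A]$ is continuous from the compact convex set $\mathcal C$ to itself. By Brouwer's theorem it has a fixed point $\Sigma$. Write $w=w_\Sigma(A)$ and $Y=wA$.

The variable $\operatorname{tr}Y(I+\Sigma)^{-1}$ has mean at most $\Gamma$ by Lemma 1. It equals $4\Gamma$ whenever $w<1$, so $P(w<1)\le1/4$. Together with Lemma 3, this shows that every relevant $u$ satisfies
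$$u^\top\Sigma u\ge P(w=1,\ u^\top Au>1)\ge\tfrac12.$$

We also have $\operatorname{tr}Y(I+\Sigma)^{-1}\le4\Gamma$ always, and therefore $Y\preceq16\Gamma(\tfrac14I+\Sigma)$. Let $\bar A$ be the average design of the $M$ blank runs. It dominates the average of their matrices $Y$. Apply Lemma 2 with $\lambda=1/4$ and $b=16\Gamma$. With probability at least $1-\delta$, all relevant $u$ simultaneously satisfy $u^\top\bar Au\ge1/8$.

Now condition on the record. The matrices $N_f\sigma^{-2}\varphi_{x_t}\varphi_{x_t}^\top$ of Stage Two are i.i.d. with mean $\bar A$. Apply Lemma 2 with $\lambda=1/16$ and $b=16N_f\sigma^{-2}$. Except with a further probability $\delta$, all relevant $u$ satisfy
$$\frac{N_f}{T_1}u^\top Vu\ge\frac1{32},\qquad\text{that is,}\qquad u^\top Vu\ge\rho.$$

On these events, take any nonzero $u$ with $u^\top Gu\le1$. Then $u\in\mathcal F$ and $u^\top Vu<\rho$, so $\operatorname{osc}(u)\le2\zeta$. Since $\|z\|_{G^{-1}}=\max\{\langle u,z\rangle:u^\top Gu\le1\}$, this proves (2). $\square$

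**Lemma 5.** *If $\rho\ge64\Lambda$, then $f\in\mathcal K$ with probability at least $1-\delta$.*

*Proof.* The points of Stage Two are chosen before any real utility reading. Conditionally on them,
$$\hat f-f=-G^{-1}f+\rho^{-1}G^{-1}\xi,\qquad \xi\sim N(0,V).$$
Fix $z=\varphi_x-\varphi_{x'}$. Since $G\succeq I$, the first term contributes at most $\|z\|_{G^{-1}}$ to $|\langle\hat f-f,z\rangle|$. Since $V\preceq\rho G$, the second contributes a centered Gaussian of variance at most $\|z\|_{G^{-1}}^2/\rho$. Its absolute value exceeds $\frac14\|z\|_{G^{-1}}$ with probability at most $2e^{-\rho/32}$. A union bound over unordered pairs gives failure probability at most $|D|^2e^{-2\Lambda}\le\delta$. $\square$

**Proof of Theorem 1.** Conditionally on the past, each run is an execution of $\mathcal A$ on a fixed member of $\mathcal F$. It therefore fails with probability at most $\delta$. Our parameters satisfy $\rho\ge64\Lambda$. So, with probability at least $1-(M+J+3)\delta$, all runs succeed, (2) holds, and $f\in\mathcal K$.

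On this event every measurement is safe, because Stage Two uses only points requested in successful runs. Every $u\in\mathcal K$ satisfies
$$\operatorname{osc}(u-f)\le2\cdot\tfrac54\cdot2\zeta=5\zeta.$$

Let $x^*$ maximize $f$ on $R$. If $\mathcal A$ is proper, then $\hat x_1\in R$ and $u_1(\hat x_1)\ge u_1(x^*)-\zeta$. Hence $f(\hat x_1)\ge f^*-6\zeta$.

In general, put $a_j=\varphi_{\hat x_j}-\varphi_{x_0}$. Since $x_0,x^*\in R$,
$$\langle u_j,a_j\rangle\ge u_j(x^*)-u_j(x_0)-\zeta\ge f^*-f(x_0)-6\zeta.$$
Projection onto $\mathcal K$ does not increase the distance to $f$, and $\|a_j\|\le2$. Thus
$$\|u_{j+1}-f\|^2\le\|u_j-f\|^2-2J^{-1/2}\langle u_j-f,a_j\rangle+4/J.$$
Summing and using $\|u_1-f\|\le2$ gives
$$J^{-1}\sum_j\langle u_j-f,a_j\rangle\le4/\sqrt J\le\zeta.$$
Since $\langle f,a_j\rangle=f(\hat x_j)-f(x_0)$, the average of $f(\hat x_j)$ is at least $f^*-7\zeta$. $\square$

**Proof of Corollary 1.** Now $V=\rho A$ and $G=I+A$, so $\|\varphi_x\|_{G^{-1}}$ is the posterior standard deviation at $x$. The hypothesis and the triangle inequality give (2). The rest of the proof is unchanged. $\square$

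We next turn to the instance of Section 6.1.

**Proof of Theorem 2.** For the upper bound, measure utility at each $b_i$ until each coordinate of $f$ is known within $\zeta/(2\sqrt m)$. This takes $O(m^2\zeta^{-2}\log(m/\delta))$ measurements and estimates $f$ within $\zeta/2$ on all of $D$.

Consider the $x_j$ in decreasing order of estimated utility. For each, estimate $\theta_j$ within $1/4$ by safety measurements at $p_j$, and accept the first with $\hat\theta_j\ge-1/2$. The accepted point is safe. A rejected point has $\theta_j<-1/4$, so it is outside $R$. Since $\|\theta\|\le1$, at most 15 points are rejected, and we can stop after 16 tests. These tests take $O(\log(2/\delta))$ measurements. Return the point of highest estimated utility among the accepted point and the seeds. This algorithm has three stages, the first being empty.

For the lower bound, consider a two-stage algorithm. Let $n_j$ be its expected number of safety measurements at $\{p_j,x_j\}$ when $\theta=0$. This number does not depend on $f$, and $\sum_jn_j\le N_g$.

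Fix $j$ and take $f=v_j$. When $\theta=0$, the point $x_j$ has utility $1$ and every other point has utility at most $1/2$. The algorithm must then return $x_j$ with probability at least $3/4$. When $\theta=-e_j$, the point $x_j$ is unsafe and is returned with probability at most $1/4$.

The relative entropy of the first transcript law with respect to the second is at most $n_j/2$. Pinsker's inequality gives $1/2\le\sqrt{n_j/4}$, so $n_j\ge1$. Summing over $j$ yields $N_g\ge Q$. $\square$

The remaining results concern the instance of Section 6.2. We write $f_i=\langle f,e_i\rangle$.

**Lemma 6.** *Some proper algorithm is $(\zeta,m^{-3})$-correct on $\mathcal G$ with $m\ell^{O(1)}$ measurements.*

*Proof.* The algorithm makes $\ell^{O(1)}$ estimates. We give each a failure probability of $m^{-3}\ell^{-C}$, for a sufficiently large constant $C$.

To follow a lock to its secret leaf, estimate a probe below the current vertex and compare its value with $1$. This identifies the next step safely. The whole path costs $\epsilon^{-2}\ell^{O(1)}=m\ell^{O(1)}$ safety measurements.

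For a block $u$, let $\psi$ be a uniformly random link of $u$, and define
$$Y_u=\frac{\sqrt m}{\alpha}|\langle f,\psi\rangle|,\qquad T_u=\mathbb EY_u.$$
For $i\in u$, orthogonality of $H$ and (1) give
$$|f_i|=\Big|\frac1m\sum_cH_{ci}\sqrt m\,\langle f,e_{u,c,\ell+1}\rangle\Big|\le(\ell+1)T_u.\tag{3}$$
Let $f_u$ be the projection of $f$ onto the coordinates $e_i$, $i\in u$, and $e_{u,c,q}$, $1\le q\le\ell$. Using $(a-b)^2\le2a^2+2b^2$ and orthogonality again,
$$\mathbb EY_u^2\le\frac4{\ell+1}\sum_c\sum_{q=1}^{\ell+1}\langle f,e_{u,c,q}\rangle^2=\frac4{\ell+1}\|f_u\|^2\le\|f_u\|^2.\tag{4}$$
Blocks on the same level use disjoint coordinates, so $\sum_uT_u^2\le1$ on each level.

Put $\tau=\zeta/(2\ell+2)$. Following a uniformly random lock of $u$ yields a uniformly random link. With $m\ell^{O(1)}$ utility measurements there, we learn the corresponding value of $Y_u$ within $\tau/8$. By (4), $Y_u$ has variance at most one. A median of means over $\ell^{O(1)}$ independently chosen locks therefore estimates $T_u$ within $\tau/4$.

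Start with the largest block. Keep a block if its estimate is at least $3\tau/4$, and examine the children of every kept block. A kept block has $T_u\ge\tau/2$, so at most $4/\tau^2$ blocks are kept on each level. We abort if this bound is exceeded. By (3), every index with $f_i\ge\zeta/2$ survives to the last level.

Follow the lock of each surviving index and estimate $f_i$ within $\zeta/4$. Return the best of these points and a seed, whose utility is known to be zero. Every link has utility at most $\sqrt2\alpha<\zeta/2$. Thus, if $f^*\ge\zeta/2$, an optimal index survives and the error is at most $\zeta/2$. Otherwise the returned utility is at least $-\zeta/4$ and the error is at most $3\zeta/4$. The algorithm is proper because $R$ is the safe set. $\square$

**Lemma 7.** *Let $1\le r\le\ell/15$ and $\Delta=1/(\ell+1)$. For every algorithm with $2r+1$ stages and $N_g\le2^{-20}m^{1+1/r}$, there is an instance with $f^*=\Delta$ on which the following has probability at least $1/2$: the algorithm measures or returns an unsafe point, or it returns a point of utility less than $\Delta/2$.*

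*Proof.* **The random instance.** Choose the keys, the bijections, the signs $s_{u,c,q}$ with $q\ge1$, and an index $i^*$ uniformly and independently. Set $f_{i^*}=\Delta$. For blocks $u\ni i^*$ and $1\le q\le\ell$, set
$$\langle f,e_{u,c,q}\rangle=\Delta m^{-1/2}H_{ci^*}\prod_{q'=q}^{\ell}s_{u,c,q'}.$$
All other coordinates are zero. Then $\|f\|^2=\Delta^2(1+\ell(\ell+1))\le1$.

Every link with $q\ge1$ has utility zero. The anchor of $(u,c)$ has utility
$$\alpha\Delta m^{-1/2}\,t_{u,c}\,\mathbf 1\{i^*\in u\},\qquad t_{u,c}=H_{ci^*}\prod_{q=1}^{\ell}s_{u,c,q}.$$
Given $i^*$, any $\ell$ of the $\ell+1$ signs $t_{u,c},s_{u,c,1},\dots,s_{u,c,\ell}$ are independent and uniform.

The secret leaf of lock $i^*$ has utility $\Delta$, and all other safe points have utility less than $\Delta/2$. Say that the algorithm *wins* if it stays safe and returns that leaf. It suffices to show that it wins with probability at most $1/2$. We stop the process at the first unsafe action.

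**Opening locks.** All locks are initially closed. A closed lock can open in two ways.

- It opens *for free* when the readings of its two top probes give one key value a posterior probability of at least $3/4$.
- The algorithm *gambles* by measuring or returning a point below those probes. If the point is on the wrong side, it is unsafe. Otherwise the lock opens.

For the analysis we enlarge the history. When a lock opens, we reveal its secret path. At the start of each utility stage, we reveal the exact utilities of the secret leaves of all open locks. If a gamble opens a lock during a utility stage, we reveal that utility immediately. This information and the measurement noise determine all readings inside open locks.

The keys are independent of one another and of all other parameters. Hence the posterior of a closed lock's key depends only on the readings of its top probes. Each gamble is therefore wrong with conditional probability at least $1/4$. The probability of surviving eight gambles is at most $(3/4)^8<1/8$.

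**Few locks open for free.** View a key as a sign, and let $b$ be its posterior mean, frozen when the lock opens. A top-probe reading has one of two unit-variance Gaussian densities $p_\pm$, whose means differ by $4\epsilon$. Writing $p=\frac{1+b}2p_++\frac{1-b}2p_-$, the update is
$$b'-b=\frac{1-b^2}{2}\cdot\frac{p_+-p_-}{p}.$$
It has conditional mean zero. Since $p$ dominates $p_+/2$ or $p_-/2$, its conditional second moment is at most
$$\tfrac12(e^{16\epsilon^2}-1)\le16\epsilon^2.$$
The expected final sum of $b^2$ over all locks is thus at most $16\epsilon^2N_g$. A lock that opens for free has $b^2\ge1/4$. The expected number of free openings is consequently at most
$$64\epsilon^2N_g\le2^{-14}m^{1/r}.$$
By Markov's inequality, this number exceeds $2^{-11}m^{1/r}$ with probability at most $1/8$.

Put $W=\lfloor2^{-10}m^{1/r}\rfloor-1$. Since $m^{1/r}\ge2^{15}$, we have $W\ge2^{-11}m^{1/r}+7$. Call a run *short* if it has at most seven gambles and at most $W$ openings. We have shown that the probability of winning in a run that is not short is at most $1/4$.

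**No chain is completed.** Given the past, the pair $(c,q)$ of a newly opened lock is uniform among the unused pairs of its block. A given chain therefore appears completely within the first $W$ openings of its block with probability at most
$$\Big(\frac{W}{m(\ell+1)}\Big)^{\ell+1}\le(\ell+1)^{-(\ell+1)}.$$
There are fewer than $2m^2$ chains. A short run completes one with probability at most $2\cdot4^\ell(\ell+1)^{-(\ell+1)}\le1/8$.

Consider an *ideal* process in which the $t_{u,c}$ are replaced by fresh independent uniform signs. Generate the sign of each link when its lock opens, using $t_{u,c}$ for the anchor. In both processes this sign is uniform given $i^*$ and the past, unless the link completes its chain. The two processes can therefore be coupled to agree until a chain is completed.

**Counting ideal transcripts.** In the ideal process, fix all randomness except $i^*$. The history now depends on $i^*$ only through answers to questions of the form "is $i^*\in u$?". There is one such question for each opened anchor or index lock.

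In a short run, at most $W$ questions are answered at the start of each utility stage. Any two blocks are nested or disjoint, so these answers are determined by the smallest queried block containing $i^*$, if there is one. They have at most $W+1$ possible patterns. Each gamble adds at most one further binary answer. The number of short transcripts is therefore at most
$$2^7(W+1)^r\le m/8.$$
Each transcript returns a single point, so it wins for at most one value of $i^*$. A short ideal run thus wins with probability at most $1/8$.

Altogether, the real algorithm wins with probability at most $1/4+1/8+1/8=1/2$. Averaging over the random instance gives a fixed instance with the same bound. $\square$

**Proof of Theorem 3.** The first part is Lemma 6. The second follows from Lemma 7, since $\Delta/2=1/(2\ell+2)$. $\square$

## B. ReStage with dueling feedback

Suppose a utility measurement compares two points $x,x'$, both of which must be safe. The first wins with probability $p=(1+e^{-a})^{-1}$, where $a=f(x)-f(x')$. Theorem 1 continues to hold with different absolute constants and one additional $\delta$ in the failure probability. We compute designs and information gain from the features $(\varphi_x-\varphi_{x'})/2$, with $\sigma=1$.

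In a blank run, every duel is answered by a fair coin. Under utility $u$, the one-step likelihood ratio of the blank law has second moment
$$\frac1{4p(1-p)}=\cosh^2(a/2)\le e^{a^2/4},$$
where $a$ and $p$ are now computed from $u$. If $Z_t$ is the likelihood ratio after $t$ duels, then $Z_t^2\exp(-\sum_{s\le t}a_s^2/4)$ is a supermartingale. This gives $\mathbb E_u[Z^2\mathbf 1_E]\le e$, as Lemma 3 requires. Lemmas 1, 2 and 4 are unchanged.

In Stage Two we obtain a linear reading of each sampled pair by inverse binomial sampling (DeGroot, 1959). Let $K_0$ count the wins before the first loss. In fresh duels, let $K_1$ count the losses before the first win. With $\eta_j=\sum_{i=1}^j1/i$,
$$\mathbb E\eta_{K_1}=\sum_{i\ge1}\frac{(1-p)^i}{i}=-\log p,\qquad \mathbb E\eta_{K_0}=-\log(1-p).$$
Thus $(\eta_{K_0}-\eta_{K_1})/2$ is unbiased for $a/2$.

Since $|a|\le2$, both counts have uniformly geometric tails. Since $\eta_j\le2\sqrt j$, the reading is sub-Gaussian with an absolute constant. Lemma 5 therefore holds after increasing $T_1$ by a constant factor. With probability at least $1-\delta$, all readings together take $O(T_1)$ duels.

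Finally, Sui et al. (2018) allow a comparison only between consecutive trials. Any duel can be implemented in that model by trying $x'$ and then $x$, which at most doubles the length of Stage Two.
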